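# A Short Proof of a Sufficient Condition for the Existence of Optimal Solutions to Integer and Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer and Qi proved that a mixed-integer linear program in nonnegative variables, with arbitrary real data, has an optimal solution if it is feasible and bounded and its feasible set has finitely many extreme points. We give a short, self-contained proof. A small multiple of the sum of the square roots of the variables is added to the objective. The new objective attains its minimum, and every minimizer is an extreme point.

## 1. Introduction

When irrational data are allowed, a feasible integer program can have a finite infimum that is not attained. An instance, due to Meyer [6], is to minimize $\sqrt2\,x_1-x_2$ over the integers with $x_1\ge1$ and $0\le x_2\le\sqrt2\,x_1$. The objective takes arbitrarily small positive values but never vanishes.

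We consider the general problem

$$
\text{(M)}\qquad
\begin{array}{ll}
\text{minimize} & c_1x+c_2y\\
\text{subject to} & A_1x+A_2y=b,\\
& x\ge0,\quad y\ge0,\quad x\ \text{integer},
\end{array}
$$

where $x\in R^{n_1}$, $y\in R^{n_2}$, and the data are real. Let $S$ be its feasible set, and call (M) *bounded* if the objective is bounded below on $S$. A point of $S$ is an *extreme point* if it is not a convex combination of other points of $S$, that is, if it is an extreme point of $\operatorname{conv}(S)$. Defining extreme points by combinations of only two points of $S$ can only enlarge their set, so the theorem below covers that definition too.

Meyer [6] showed that a feasible and bounded (M) has an optimal solution if $n_2=0$, if $A_1$ and $A_2$ are rational, or if $x$ is bounded on $S$. Meyer and Qi [7] generalized these results by showing that it suffices for $S$ to have finitely many extreme points.

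Their proof argues by contradiction. It adds a small positive linear term to the objective and passes through three equivalent auxiliary problems to show that the perturbed problem is solvable. It then uses a further fact, left to the reader, that some optimal solution of the perturbed problem is an extreme point. The first stage can be shortened by compactness. The second still calls for a separate argument, such as a lexicographic minimization over the optimal set.

The theorem can also be deduced from the structure theory of unbounded convex sets. The closed convex hull of $S$ contains no line, so it is the sum of its recession cone and the convex hull of its extreme points [9, Theorem 18.5]. These extreme points lie in $S$ by a result of Klee [3], which is used for sets of integer points in [1]. This deduction is brief, but the work is done by the two cited theorems.

Our proof needs one minimization, with no second stage and no structure theory. It uses only the Weierstrass theorem and the strict concavity of the square root.

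The idea of a small perturbation that grows at infinity comes from [7]. It is classical that a strictly convex function can attain its maximum only at extreme points; the farthest-point proof that a compact set in $R^n$ has an extreme point rests on this, and strictly convex functions play a similar role in Choquet theory [8]. Nonlinear perturbations of linear programs are studied in [5], and concave penalties, including fractional powers, are used to obtain sparse vertex solutions over polyhedra in [2, 4]. Our contribution is to observe that one such penalty does the work of both stages in [7]. We have not seen the theorem proved in this way.

Section 2 motivates the perturbation, Section 3 contains the entire proof, and Section 4 comments on the converse.

## 2. An Example

The following example, which is not needed for the proof, shows what is gained by a concave perturbation.

**Example.** Take the objective $0$ and

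$$S=\{(x_1,x_2)\mid x_1+x_2=2,\ x_1,x_2\ge0,\ x_1,x_2\text{ integer}\}.$$

For $\varepsilon>0$, the linear perturbation $\varepsilon(x_1+x_2)$ is minimized at all three points of $S$, including the non-extreme point $(1,1)$. A tie must still be broken. The perturbation $\varepsilon(\sqrt{x_1}+\sqrt{x_2})$ equals $2\varepsilon$ at $(1,1)$ and $\sqrt2\,\varepsilon$ at $(2,0)$ and $(0,2)$, so only extreme points minimize it. □

## 3. A Sufficient Condition

As in [7], the result is stated in contrapositive form.

**Theorem** (Meyer and Qi). *If (M) is feasible and bounded but has no optimal solution, then $S$ has infinitely many extreme points.*

**Proof.** Write $z=(x,y)\in R^n$ and $cz=c_1x+c_2y$. It suffices to find, for each $u\in S$, an extreme point $e$ with $ce<cu$. Repeating this step from any feasible point then gives an infinite sequence of extreme points with strictly decreasing objective values.

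Since $u$ is not optimal, some $w\in S$ has $cw<cu$. Choose $\varepsilon>0$ so small that the function

$$f(z)=cz+\varepsilon\left(\sqrt{z_1}+\cdots+\sqrt{z_n}\right),\qquad z\ge0, \tag{3.1}$$

satisfies $f(w)<cu$. Because $cz$ is bounded below on $S$, we have $f(z)\to+\infty$ as $\|z\|\to\infty$ in $S$. As $S$ is closed and $f$ is continuous, $f$ attains its minimum over $S$ at some point $e$, and

$$ce\le f(e)\le f(w)<cu. \tag{3.2}$$

Finally, $f$ is strictly concave on the nonnegative orthant, since every coordinate appears under a square root. If $e$ were a convex combination $\sum_j\lambda_jz^j$ of other points of $S$, with all $\lambda_j>0$, then the $z^j$ would not all coincide, and we would have

$$f(e)>\sum_j\lambda_jf(z^j)\ge f(e),$$

which is impossible. Hence $e$ is an extreme point. □

## 4. A Further Question

Meyer and Qi also ask about the converse: if $S$ has infinitely many extreme points, must some linear objective be bounded below on $S$ without attaining its infimum? We do not settle this question.

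The proof above uses neither the equations nor integrality, except to know that $S$ is closed. The theorem therefore holds for a linear objective on any closed subset of the nonnegative orthant. In that generality the converse is false: a closed disk in the positive quadrant has infinitely many extreme points, and every linear function attains its minimum on it. A proof of the converse for (M) would have to use more of the structure of $S$.
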